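\documentclass[a4paper,10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{define}{Definition}
\newtheorem{prop}[define]{Proposition}
\newtheorem{theo}[define]{Theorem}
\newtheorem{lem}[define]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE\bf Worst-case record length for topological identification\\
in Gaussian trees of dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Materassi and Innocenti showed that a tree of noisy linear systems is the
minimum spanning tree of its coherence distances. We ask whether the record
needed to apply this principle must grow with the depth of the tree.
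We consider stationary Gaussian trees with $n$ nodes, depth at most $h$ and
node equations of order at most $k$, where $k\ge2$ and $4\le h\le n$.
The squared distances to first and second neighbours are separated by a fixed
gap $\gamma\le1/6$, and no stability margin or spectral bound is imposed.
In the worst case over this class, the best spanning tree procedure needs
$\Theta(kh+\log n)$ samples. The lower bound holds for every symmetric score
computed from the records of two nodes, and it uses lightly damped poles.
A polynomial-time procedure that examines triples of nodes needs only
$\Theta(k+\log n)$ samples, which is optimal among all procedures.
\end{abstract}

\section{Introduction}
A widely used way to reconstruct a tree from data is to score every pair of
nodes and to extract the Minimum Spanning Tree (MST) \cite{CL}.
Materassi and Innocenti \cite{MI} carried this principle to networks whose
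links are transfer functions. They introduced the coherence distance and proved
that its MST is the topology of any well-posed Linear Cascade Model Tree (LCMT).
Their guarantee concerns an observation horizon that tends to infinity.

On a finite record the network has two natural scales of memory. One is the
order $k$ of a single node. The other is $kh$, the order accumulated along a
branch with $h$ nodes. The topology is determined by local equations, which
suggests that only the first scale should matter. An MST, however, has to
compare every link with pairs of nodes that are far apart. We ask which scale
governs the record length.

The question does not arise for independent Gaussian samples. There the error
probability of the MST decays exponentially \cite{TAW}, and under a fixed
faithfulness margin $\Theta(\log n)$ samples are necessary and sufficient to
learn a tree of any shape \cite{WGTAB}. For dynamical networks, the asymptotic
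theory has been extended to graphs with cycles \cite{MS}, and finite-sample
upper and lower bounds are available \cite{Jung,HJG,DDTS,VDS}. These cover
graphs more general than trees. Their upper bounds involve the conditioning of
the spectral density of the whole network and the decay of its correlations.
Neither quantity is controlled by the order of the nodes, so these bounds do not
answer our question. The MST is also known to be fragile under model
misspecification \cite{BBK}, but here the model is exactly a tree.

We show that both scales occur. For stationary Gaussian LCMTs with $n$ nodes,
order $k\ge2$, depth $4\le h\le n$ and a fixed gap $\gamma\le1/6$ between the
distances that must be told apart, the worst-case record length is
\[
\Theta(kh+\log n)\quad\text{for the best spanning tree procedure},\qquad
\Theta(k+\log n)\quad\text{for the best procedure.}
\]
The first statement is not a defect of a particular spectral estimator. It
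covers every symmetric function of two records, including every estimate of
coherence or of mutual information. For second-order nodes and unrestricted
depth, the spanning tree principle therefore needs $\Theta(n)$ samples where
$\Theta(\log n)$ suffice.

Several ingredients have precedents. The distortion of coherence estimates by
narrow spectral peaks is classical \cite{Bri}; we use it to make a link
indistinguishable from a distant pair. Canonical correlations between lagged
signals were used to estimate coherence in \cite{SV}. Tests conditioned on a
single node are used for static trees in \cite{WGTAB}. In our setting a node that
separates two others in the tree may fail to separate their records, so only
some of those tests can be trusted, and we arrange them accordingly.

Section \ref{sec:setup} introduces the model and the preliminary tools.
Section \ref{sec:main} proves the upper and lower bounds.
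Section \ref{sec:example} evaluates the construction on an example, and
Section \ref{sec:concl} states the limits of the results.

\medskip
\noindent{\bf Notation:}\\
$\langle f\rangle\doteq\frac1{2\pi}\int_{-\pi}^{\pi}f(\w)\,d\w$;\\
$\Phi_X$, $\Phi_{XY}$: spectral and cross-spectral densities;\\
$\Pi_m$: real polynomials in the delay $z^{-1}$ of degree less than $m$,
with $\|p\|^2=\langle|p|^2\rangle$;\\
$P_A$: orthogonal projection onto the subspace $A$;\\
$\|\cdot\|$, $\|\cdot\|_F$: operator and Frobenius norms of a matrix;\\
$\eta(S)\doteq S(I+S)^{-1}$ for $S\succeq0$;\\
$K$, $K'$, $c$ and the constants in $O(\cdot)$: absolute constants, which may
differ between statements.

\section{Problem set up}\label{sec:setup}
We use the model of \cite{MI} with rational filters and Gaussian noises.
\begin{define}
Consider a rooted tree with $n\ge3$ nodes, in which $\pi_j$ is the parent of
$j$. A \emph{Gaussian LCMT of order $k\ge1$} is the stationary solution of
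\begin{equation}\label{eq:model}
a_j(z)X_j=b_j(z)X_{\pi_j}+c_j(z)w_j ,
\end{equation}
where the term in $X_{\pi_j}$ is absent at the root. The $w_j$ are independent
standard Gaussian white noises. The $a_j,b_j,c_j$ are nonzero elements of
$\Pi_{k+1}$, and $a_j$ has no zero on the unit circle. The \emph{depth} is the
largest number of nodes on a path that starts at the root.
\end{define}

The \emph{subtree} of $j$ consists of $j$ and its descendants. The noise $w_j$
is independent of the signals outside this subtree. The coherence and the
coherence distance are
\[
C_{ij}\doteq\frac{|\Phi_{X_iX_j}|^2}{\Phi_{X_i}\Phi_{X_j}},\qquad
d_{ij}^2\doteq\langle1-C_{ij}\rangle .
\]
Suppose that $j$ is an interior node of the path from $i$ to $l$. One endpoint,
say $l$, is a descendant of $j$. Then $X_l$ is a filtered version of $X_j$ plus a
process independent of $(X_i,X_j)$, and so
\begin{equation}\label{eq:product}
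C_{il}=C_{ij}C_{jl}.
\end{equation}

\begin{define}
The \emph{gap} of the network is the minimum of
\[
d_{il}^2-d_{ij}^2=\langle C_{ij}(1-C_{jl})\rangle
\]
over all $j$ and all ordered pairs $i\ne l$ of neighbours of $j$. The class
$\cL(n,k,h,\gamma)$ contains the Gaussian LCMTs of order $k$ with $n$ nodes,
depth at most $h$ and gap at least $\gamma>0$.
\end{define}

By \eqref{eq:product}, the squared distance between two nonadjacent nodes
exceeds that of every link on their path by at least the gap.

The \emph{record} of node $j$ is $X_j(1),\dots,X_j(T)$. A \emph{procedure} maps
the $n$ records to an undirected tree. It may depend on $n,k,h,\gamma$ and $T$.
\begin{define}
A \emph{spanning tree procedure} is specified by a symmetric measurable score
$\sigma:\R^T\times\R^T\to\R$. It applies $\sigma$ to the records of each pair of
nodes and returns the MST. Ties are broken by a uniformly random ordering of the
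pairs.
\end{define}

Our estimators are built from spaces of lagged signals. Put
$N\doteq\lfloor T/2\rfloor$. For a signal $x$, let
\[
[x]\doteq N^{-1/2}\big(x(T-N+1),\dots,x(T)\big)\in\R^N,\qquad
V_m(x)\doteq\{[px]:p\in\Pi_m\}.
\]
For $m\le N$ the space $V_m(x)$ is determined by the record of $x$. For
subspaces $A,B,L$ of a Euclidean space, define
\[
\cM(A,B\,|\,L)\doteq(P_{A+L}-P_L)(P_{B+L}-P_L).
\]
Writing $V_i=V_m(X_i)$, the sample versions of the distance and of the mean
partial coherence are
\begin{equation}\label{eq:stats}
\hat d_{ij}^{\,2}\doteq1-\frac1m\tr P_{V_i}P_{V_j},\qquad
\hat C_{ij|l}\doteq\frac1m\|\cM(V_i,V_j\,|\,V_l)\|_F^2 .
\end{equation}
Both are symmetric in $i$ and $j$. The first lemma is the reason why the
locations of poles and zeros will not enter our bounds.

\begin{lem}\label{lem:filter}
Consider at most three signals $x_i$ and nonzero polynomials $a_i$ of degree at
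most $q$. The projections onto $\sum_iV_m(x_i)$ and onto $\sum_iV_m(a_ix_i)$
differ by a matrix of rank at most $6q$.
\end{lem}
\begin{IEEEproof}
Both $\Pi_m$ and $a_i\Pi_m$ have codimension $q$ in $\Pi_{m+q}$. Hence both sums
have codimension at most $3q$ in $\sum_iV_{m+q}(x_i)$.
\end{IEEEproof}

We use two standard facts \cite{BLM} about a $\Lambda$-Lipschitz function $F$ of
a standard Gaussian vector. Its variance is at most $\Lambda^2$, and each of
$F-EF$ and $EF-F$ exceeds $\Lambda\sqrt{2\tau}$ with probability at most
$e^{-\tau}$. For an integer $M\le N/5$ and $\tau>0$, put
\begin{equation}\label{eq:eps}
\eps\doteq\sqrt{M(M+\tau)/N}.
\end{equation}

\begin{lem}\label{lem:iso}
Let $U\subset\R^N$ be a fixed subspace of dimension at most $2M$, and let
$e_1,e_2,e_3$ be independent standard Gaussian white noises. On the orthogonal
sum $U\oplus\Pi_M^3$ define
\[
J(u,p_1,p_2,p_3)\doteq u+[p_1e_1]+[p_2e_2]+[p_3e_3].
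\]
With probability at least $1-e^{-\tau}$ there is a linear isometry $J_0$ from
$U\oplus\Pi_M^3$ into $\R^N$ such that
$\|P_{JA}-P_{J_0A}\|_F\le12\eps$ for every subspace $A$.
\end{lem}
\begin{IEEEproof}
Use an orthonormal basis of $U$ and the monomial basis of $\Pi_M$. The matrix
$J^TJ-I$ has size at most $5M$, and its entries have mean zero and variance at
most $2/N$. Let $F$ be the Frobenius distance from $J$ to the set of isometries.
The polar decomposition gives
\[
F\le\|(J^TJ)^{1/2}-I\|_F\le\|J^TJ-I\|_F ,
\]
so $EF\le M\sqrt{50/N}$. Each noise sample occurs in at most $M$ entries of $J$,
so $F$ is $\sqrt{M/N}$-Lipschitz in the noises. Thus, with the stated
probability, $\|J-J_0\|_F\le8\eps$ for some isometry $J_0$. Finally,
$\dim JA\le\dim J_0A$ gives
\[
\|P_{JA}-P_{J_0A}\|_F^2\le2\|(I-P_{JA})P_{J_0A}\|_F^2\le2\|J-J_0\|_F^2 .
\]
\end{IEEEproof}

For a bounded $r\times r$ function $\phi$ with
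$\phi(-\w)=\overline{\phi(\w)}$, let $\Tp(\phi)$ be the compression to $\Pi_M^r$
of multiplication by $\phi$. Let $\Tp_{\cP}(\phi)$ be its further compression to
a subspace $\cP$. The next lemma is a form of the classical finite-rank property
of rational Toeplitz symbols \cite{BS}.

\begin{lem}\label{lem:toep}
Let $r\le3$ and $\phi=\Gamma/g$. Here $g\not\equiv0$ and the entries of $\Gamma$
are real Laurent polynomials with exponents in $[-q,q]$. If $\|\phi\|\le1$ and
$\|\psi\|\le1$ on the unit circle, then
\[
\tr\Tp(\psi)\Tp(\phi)=M\langle\tr\psi\phi\rangle+O(q).
\]
If moreover $\phi=vv^*/(v^*v)$ for a nonzero $v\in\Pi_{q+1}^r$, then
$\Tp(\phi)-P_{v\Pi_{M-q}}$ has rank $O(q)$.
\end{lem}
\begin{IEEEproof}
The vectors $x=z^{-q}gx'$ with $x'\in\Pi_{M-2q}^r$ form a subspace of $\Pi_M^r$
of codimension at most $2qr$. For such $x$ we have
$\phi x=z^{-q}\Gamma x'\in\Pi_M^r$, so $\Tp(\phi)x=\phi x$. Therefore
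$\Tp(\psi)\Tp(\phi)-\Tp(\psi\phi)$ has rank at most $2qr$ and norm at most $2$,
while $\tr\Tp(\psi\phi)=M\langle\tr\psi\phi\rangle$.

For the second claim take $g=v^*v$. Then
$\phi x=v\,(z^{-q}v^*x')\in v\Pi_{M-q}$, and $x-\phi x$ is orthogonal to $v$ at
almost every frequency. Hence $P_{v\Pi_{M-q}}x=\phi x=\Tp(\phi)x$ on the same
subspace.
\end{IEEEproof}

The signal entering a deep node can have a very complicated spectrum. The last
preliminary result requires no regularity of it. We use the identity
\begin{equation}\label{eq:var}
p^T\eta(G^TG)\,p=\min_{p'}\ \big(\|Gp'\|^2+\|p-p'\|^2\big),
\end{equation}
whose minimizer is $p'=(I+G^TG)^{-1}p$. It shows in particular that $\eta$
preserves the order $\preceq$.

\begin{lem}\label{lem:excite}
Let $u$ be a zero-mean stationary Gaussian process with spectral density
$0\le\psi\le1$. Fix a subspace $U\subset\R^N$ of dimension at most $2M$, a
subspace $\cP\subset\Pi_M$, and an operator $0\preceq W\preceq I$ on $\cP$.
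Define $Gp\doteq(I-P_U)[pu]$ for $p\in\cP$. With probability at least
$1-e^{-\tau}$,
\[
\big(\tr W\eta(G^TG)\big)^{1/2}\ge
\tfrac25\big(\tr W\Tp_{\cP}(\psi)\big)^{1/2}-O(\eps).
\]
\end{lem}
\begin{IEEEproof}
Call the left side $\Theta(G)$. By \eqref{eq:var},
\[
\Theta(G)^2=\min_Q\ \big(\|GQ\|_F^2+\|W^{1/2}-Q\|_F^2\big),
\]
and the minimizer has $\|Q\|\le1$. Inserting the minimizer for $G$ into the
expression for another matrix $G'$ gives
$\Theta(G')\le\Theta(G)+\|G'-G\|_F$.

Let $G_0p\doteq[pu]$, $S\doteq G_0^TG_0$ and
$\Psi\doteq\Tp_{\cP}(\psi)=ES$. Any finite segment of $u$ has covariance at most
$I$, so it is the image of a standard Gaussian vector under a contraction. Both
$\Theta(G)$ and $\Theta(G_0)$ are $\sqrt{M/N}$-Lipschitz functions of that
vector. The same covariance bound shows that each inner product
$[z^{-s}u]^T[z^{-s'}u]$ has variance at most $2/N$. It gives
\[
E\|S-\Psi\|_F^2\le2M^2/N,\qquad E\|P_UG_0\|_F^2\le2M^2/N .
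\]
For $x\ge0$ we have $x/(1+x)\ge x/4-x^2/16$. Since
$ES^2=\Psi^2+E(S-\Psi)^2$ and $\Psi^2\preceq\Psi$,
\[
E\,\Theta(G_0)^2\ge\tfrac3{16}\tr W\Psi-\frac{M^2}{8N}.
\]
The variance of $\Theta(G_0)$ is at most $M/N$, and
$\Theta(G)\ge\Theta(G_0)-\|P_UG_0\|_F$. Hence
\[
E\,\Theta(G)\ge\tfrac25(\tr W\Psi)^{1/2}-O(M/\sqrt N).
\]
Gaussian concentration completes the proof.
\end{IEEEproof}

\section{Main result}\label{sec:main}
We first show that the procedure of \cite{MI}, with the distance estimated by
\eqref{eq:stats}, succeeds once the record is long compared with $kh$.
Throughout, $0<\delta<1$.

\begin{theo}\label{th:mstup}
There are $K,K'$ with the following property. If $m=\lceil Kkh/\gamma\rceil$ and
\[
T\ge K'\Big(\frac{kh}{\gamma^3}+\frac{\log(n/\delta)}{\gamma^2}\Big),
\]
then for every network in $\cL(n,k,h,\gamma)$ the MST of $\hat d^{\,2}$ is the
true tree with probability at least $1-\delta$.
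\end{theo}
\begin{IEEEproof}
Put $q=kh$ and $M=m+q$, and fix two nodes $i\ne j$. Let $A_i$ be the product of
the polynomials $a_l$ on the path from the root to $i$. Iterating
\eqref{eq:model} shows that $A_iX_i$ is a moving average, of order at most $q$,
of the noises on that path.

Let $o$ be the last node common to the paths to $i$ and to $j$. Each of $A_iX_i$
and $A_jX_j$ is a polynomial multiple of $A_oX_o$ plus a private moving average.
The process $A_oX_o$ and the two private parts are independent. By the
Fej\'er--Riesz theorem, each of these three Gaussian moving averages has the law
of a single polynomial, of no larger order, applied to a white noise. We may
therefore assume that
\[
A_iX_i=v_i^Te,\qquad A_jX_j=v_j^Te,
\]
with $e=(e_1,e_2,e_3)$ as in Lemma \ref{lem:iso} and $v_i,v_j\in\Pi_{q+1}^3$.
Filtering a signal by a nonzero polynomial does not change its coherences. Thus
$C_{ij}=\tr\phi_i\phi_j$ almost everywhere, where
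$\phi_i=v_iv_i^*/(v_i^*v_i)$.

Take $U=\{0\}$, so that $V_m(A_iX_i)=J(v_i\Pi_m)$. Applying Lemmas
\ref{lem:filter}, \ref{lem:iso} and \ref{lem:toep} in turn, with probability at
least $1-e^{-\tau}$,
\begin{align*}
\tr P_{V_i}P_{V_j}
&=\tr P_{J(v_i\Pi_m)}P_{J(v_j\Pi_m)}+O(q)\\
&=\tr P_{v_i\Pi_m}P_{v_j\Pi_m}+O(q+\sqrt m\,\eps)\\
&=m\langle C_{ij}\rangle+O(q+\sqrt m\,\eps).
\end{align*}
Since $M\le2m$, this says
\[
|\hat d_{ij}^{\,2}-d_{ij}^2|=O\Big(\frac{kh}{m}+\sqrt{\frac{m+\tau}{N}}\Big).
\]
Take $\tau=\log(n^2/\delta)$, and choose $K$ and then $K'$ large. Then
$5M\le N$, and with probability at least $1-\delta$ every error is less than
$\gamma/2$. Each nonadjacent pair then has a larger score than every link on its
path, so the true tree is the unique MST.
\end{IEEEproof}

No other score can remove the term $kh$. The idea is that very narrow spectral
lines have almost no effect on the coherence distance, but can carry a large
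part of the power of a record. A node of order $k$ can create or amplify about
$k$ lines, so a branch can handle a number of lines proportional to $kh$. On a
shorter record, their sum looks like white noise.

\begin{theo}\label{th:mstlow}
Let $k\ge2$, $4\le h\le n$, $T\le kh/8$ and $\alpha>0$. There is a network in
$\cL(n,k,h,1/6)$ on which every spanning tree procedure succeeds with
probability at most $1/2+\alpha$. Its filters are causal and stable, and its
noise spectra are strictly positive. The same holds if the score may use any
prescribed finite number of independent records of length $T$.
\end{theo}
\begin{IEEEproof}
Put $\kappa=2\lfloor k/2\rfloor$, $\ell=\lfloor(h-2)/2\rfloor$ and
$D=\kappa\ell$. Since $\kappa\ge2k/3$ and $\ell\ge h/5$, we have $D\ge T$.
Since $D$ is even, the solutions of $\zeta^D=-1$ form $D/2$ conjugate pairs.
Divide them into sets $Z_1,\dots,Z_\ell$, each of size $\kappa$ and closed under
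conjugation.

\emph{The network.} Take the chain $0\to1\to\dots\to v$, where $v=2\ell+1$, and
attach the remaining $n-2\ell-2$ nodes as children of the root $0$. Start from
the static network
\begin{equation}\label{eq:static}
Y_0=w_0,\qquad Y_j=\tfrac12Y_{\pi_j}+\tfrac{\sqrt3}2w_j .
\end{equation}
All its signals have variance $1$. Every link has coherence $1/4$, so the gap is
$3/16$. We modify it in two places, using parameters $r,s\in(0,1)$ and $g>0$.
\begin{itemize}
\item For $1\le j\le\ell$, replace the noise spectrum $3/4$ of node $j$ by
\[
\frac34+\frac{4^{\ell-j}}{D}\sum_{\zeta\in Z_j}
\frac{1-r^2}{|1-r\zeta e^{-i\w}|^2}.
\]
\item For $1\le j\le\ell$, replace the gain $1/2$ entering node $\ell+1+j$ by
$F_j/2$, where
\[
F_j(z)=1+(g-1)\sum_{\zeta\in Z_j}\frac{1-s}{1-s\zeta z^{-1}} .
\]
\end{itemize}
Each modified node has an equation \eqref{eq:model} of order $\kappa\le k$ with
real coefficients and stable poles. For the first group this follows from the
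Fej\'er--Riesz theorem. The depth is $2\ell+2\le h$.

\emph{The limit.} Fix $g$. Let $r\to1$ first, and then $s\to1$. At every
frequency other than the $D$ selected ones, the noise spectra and the gains tend
to those of \eqref{eq:static}. By bounded convergence, the gap tends to
$3/16>1/6$.

The covariances behave differently. As $r\to1$, each Poisson kernel tends weakly
to a unit point mass. The gains are continuous, so the covariances converge to
those of a network whose noises contain spectral lines. A line created at node
$j$ reaches node $\ell$ with power $4^{-(\ell-j)}4^{\ell-j}/D=1/D$. The sum
$\xi$ of the lines at node $\ell$ is Gaussian and independent of the white
noises, and
\[
E[\xi(t)\xi(t+t')]=\frac1D\sum_{\zeta^D=-1}\zeta^{t'}=
\begin{cases}1,&t'=0,\\0,&0<|t'|<D.\end{cases}
\]
As $s\to1$, the functions $F_j$ stay uniformly bounded. They tend to $g$ on
$Z_j$ and to $1$ elsewhere on the circle. Every line is therefore multiplied by
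$g$ exactly once. By bounded convergence with respect to Lebesgue measure and the
point masses, the covariances of $(X_\ell,X_{\ell+1},X_v)$ tend to those of
\begin{equation}\label{eq:limit}
\big(Y_\ell+\xi,\quad Y_{\ell+1}+\tfrac12\xi,\quad Y_v+\theta\xi\big),
\qquad\theta\doteq2^{-\ell-1}g .
\end{equation}
On $T\le D$ consecutive instants, \eqref{eq:limit} is a sequence of independent
and identically distributed nondegenerate Gaussian vectors.

\emph{The symmetry.} The second component of \eqref{eq:limit} has variance $5/4$
and covariance $1$ with the first. The third has variance $1+\theta^2$ and
covariance $2^{-\ell-1}+\theta$ with the first. By the intermediate value
theorem there is $\theta\in(0,2)$ with
\[
\frac{(2^{-\ell-1}+\theta)^2}{1+\theta^2}=\frac45 .
\]
Choose $g$ accordingly, and multiply the leaf signal $X_v$ by
$(2^{-\ell-1}+\theta)^{-1}$. This rescales $b_v$ and $c_v$ and changes no
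coherence. The third component now also has variance $5/4$ and covariance $1$
with the first. Hence the limiting law of the three records is invariant under
exchanging nodes $\ell+1$ and $v$.

The link $\{\ell,\ell+1\}$ lies on the path between the nonadjacent nodes $\ell$
and $v$. A spanning tree procedure can succeed only if it ranks
$\{\ell,\ell+1\}$ before $\{\ell,v\}$. Under the limiting law this event has
probability $1/2$, whatever the score. Centred Gaussian laws converge in total
variation when their covariances converge to a nonsingular matrix. We can
therefore choose $s$, and then $r$, so that the gap exceeds $1/6$ and the law of
the three records is within $\alpha$ of the limit. For several independent
records, divide $\alpha$ by their number.
\end{IEEEproof}

The last assertion applies, in particular, to averaging the estimated distances
over short sessions, as in the market analysis of \cite{MI}, when the sessions
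are independent.

We now show that the record does contain the topology long before an MST can
find it. The following lemma lists the triples on which $\hat C$ is reliable at
any depth. In each case, the proof uses at most two of the equations
\eqref{eq:model}.

\begin{lem}\label{lem:triples}
Consider a Gaussian LCMT of order $k$ with gap at least $\gamma$, and distinct
nodes $i,j,l$. Let $M=m+2k\le N/5$. Each of the following holds with probability
at least $1-2e^{-\tau}$.
\begin{itemize}
\item[(a)] If $l=\pi_j$ and $i$ is outside the subtree of $j$, then
$(m\hat C_{ij|l})^{1/2}=O(\sqrt k+\eps)$.
\item[(b)] If $j=\pi_i$ and $l$ is outside the subtree of $i$, then
\begin{equation}\label{eq:alt}
(m\hat C_{ij|l})^{1/2}\ge\tfrac25\sqrt{\gamma m}-O(\sqrt k+\eps).
\end{equation}
\item[(c)] If $i=\pi_j$ and $j=\pi_l$, then \eqref{eq:alt} holds.
\end{itemize}
\end{lem}
\begin{IEEEproof}
We make two reductions in every case. First, we filter the three signals by
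nonzero polynomials of degree at most $2k$. By Lemma \ref{lem:filter}, this
changes the contraction $\cM$ by a matrix of rank $O(k)$. It thus changes
$\|\cM\|_F$ by $O(\sqrt k)$. Second, we write the three resulting lag spaces as
images under $J$ of subspaces of $U\oplus\Pi_M^3$. Here $U$ is independent of the
noises used in $J$, and we condition on it. By Lemma \ref{lem:iso}, computing
$\cM$ on those subspaces changes $\|\cM\|_F$ by a further $O(\eps)$. Call the
resulting operator $\cM_0$.

\emph{Case (a).} Use the signals $X_i$, $a_jX_j=b_jX_l+c_jw_j$ and $b_jX_l$. Put
$L=V_m(b_jX_l)$ and $U=V_i+L$, which is independent of $w_j$. The first factor
of $\cM_0$ projects onto a subspace of $U$. The second projects onto $c_j\Pi_m$,
which is orthogonal to $U$. Hence $\cM_0=0$.

\emph{Computation of $\cM_0$ in cases (b) and (c).} In case (b), put
$y=b_iX_j$, $\beta=c_i$ and $L_0=V_l$. Use the signals
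\[
a_iX_i=y+\beta w_i,\qquad y,\qquad X_l .
\]
In case (c), put $y=b_jb_lX_i$, $\beta=c_jb_l$, $\beta'=a_jc_l$ and
$L_0=\{0\}$. Use the signals
\[
y,\qquad a_jb_lX_j=y+\beta w_j,\qquad a_ja_lX_l=y+\beta w_j+\beta'w_l .
\]
In both cases $U=V_m(y)+L_0$ is independent of the displayed noises. The space
$\cP=\beta\Pi_m$ has codimension $2k$ in $\Pi_M$. Define on it
\[
R(\beta p)\doteq(I-P_{L_0})[py],\qquad S\doteq R^TR .
\]

In case (b), projecting off $L_0$ leaves the graph $\{(Rp,p):p\in\cP\}$ and the
space $R\cP$. It follows that $\|\cM_0\|_F^2=\tr\eta(S)$.

In case (c), define also $R'(\beta p)\doteq\beta'p$ and $S'\doteq R'^TR'$. The
operator $S'$ is invertible. So is $S$, almost surely, because finite segments
of $y$ have nondegenerate Gaussian laws. The three spaces are parametrized by
$(Rp,0,0)$, $(Rp,p,0)$ and $(Rp,p,R'p)$, for $p\in\cP$. The inverse of their
joint Gram matrix is the matrix of the quadratic form
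\[
x_1^TS^{-1}x_1+\|x_2-x_1\|^2+(x_3-x_2)^TS'^{-1}(x_3-x_2).
\]
By the Schur complement formula, after projecting off the third space, the Gram
matrix of the first two has inverse
\[
\begin{pmatrix}I+S^{-1}&-I\\-I&I+S'^{-1}\end{pmatrix}.
\]
A positive definite matrix with two blocks of equal size has the same canonical
correlations as its inverse. Indeed, normalizing the diagonal blocks and taking a
singular value decomposition reduces this to $2\times2$ matrices. Since
$\|\cM_0\|_F^2$ is the sum of the squared canonical correlations, it equals
$\tr\eta(S')\eta(S)$.

Thus in both cases
\[
\|\cM_0\|_F^2=\tr W\eta(S),\qquad0\preceq W\preceq I,\qquad
W\succeq\Tp_{\cP}(\chi).
\]
In case (b), $W=I$ and $\chi=1$. In case (c), $W=\eta(S')$ and
$\chi=|\beta'|^2/(|\beta|^2+|\beta'|^2)$. The inequality
$W\succeq\Tp_{\cP}(\chi)$ then follows by minimizing in \eqref{eq:var}
separately at each frequency.

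\emph{The lower bound.} Let $x_0=\Phi_y/|\beta|^2$. In both cases
$C_{ij}=x_0/(1+x_0)$. Put $x=x_0(1-C_{jl})$ in case (b) and $x=x_0$ in case (c).
Let $\psi=x/(1+x)$. We claim that
\begin{equation}\label{eq:mass}
\langle\psi\chi\rangle\ge\gamma .
\end{equation}
In case (b), let $l'\ne i$ be the neighbour of $j$ on the path towards $l$. By
\eqref{eq:product},
$\psi\ge C_{ij}(1-C_{jl})\ge C_{ij}(1-C_{jl'})$. In case (c), $\psi=C_{ij}$ and
\[
\chi\ge\frac{|\beta'|^2}{\Phi_y+|\beta|^2+|\beta'|^2}=1-C_{jl}.
\]
The definition of the gap now gives \eqref{eq:mass}.

In case (b), $|\beta|^2x$ is the spectrum of the error in estimating $y$ from the
whole process $X_l$, and this error is independent of $X_l$. In case (c), it is
the spectrum of $y$ itself. Since $\psi\le x$, we may realize the same joint law
by writing $y=f+\beta u$. Here $u$ is stationary Gaussian with spectrum $\psi$.
It is independent of $f$ and, in case (b), of $(f,X_l)$.

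Condition on $U'=V_m(f)+L_0$, and put $Gp=(I-P_{U'})[pu]$ for $p\in\cP$. Then
$G=(I-P_{U'})R$, so $S\succeq G^TG$. By Lemma \ref{lem:excite}, with probability
at least $1-e^{-\tau}$,
\[
\|\cM_0\|_F\ge
\tfrac25\big(\tr\Tp_{\cP}(\chi)\Tp_{\cP}(\psi)\big)^{1/2}-O(\eps).
\]
Replacing $\cP$ by $\Pi_M$ changes the trace by $O(k)$. By Lemma \ref{lem:toep}
and \eqref{eq:mass}, the trace is therefore at least $\gamma m-O(k)$. This proves
\eqref{eq:alt}.
\end{IEEEproof}

Call $(i,j\,|\,l)$ \emph{dependent} if $\hat C_{ij|l}>\gamma/25$. The
\emph{pruning procedure} starts with the set $\cR$ of all nodes and repeats the
following step while $|\cR|\ge3$.
\begin{quote}
Find distinct $j,l\in\cR$ such that, for every other $i\in\cR$, the triple
$(j,l\,|\,i)$ is dependent and the triple $(i,j\,|\,l)$ is not. Output the link
$\{j,l\}$ and delete $j$ from $\cR$.
\end{quote}
It then links the last two nodes. If no suitable pair exists at some step, it
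fails. It computes $O(n^3)$ statistics \eqref{eq:stats} and runs in time
polynomial in $n$ and $T$.

\begin{theo}\label{th:prune}
There are $K,K'$ with the following property. If $m=\lceil Kk/\gamma\rceil$ and
\[
T\ge K'\Big(\frac{k}{\gamma^2}+\frac{\log(n/\delta)}{\gamma}\Big),
\]
then for every network in $\cL(n,k,n,\gamma)$ the pruning procedure returns the
true tree with probability at least $1-\delta$.
\end{theo}
\begin{IEEEproof}
Take $\tau=\log(2n^3/\delta)$. For $K$ and then $K'$ large, we have $5M\le N$,
and the terms $O(\sqrt k+\eps)$ in Lemma \ref{lem:triples} are less than
$\frac15\sqrt{\gamma m}$. With probability at least $1-\delta$, no triple of type
(a) is dependent and every triple of type (b) or (c) is dependent. On this event
we show by induction that $\cR$ remains connected in the true tree and that every
output link is correct.

A suitable pair exists. Take a node $j\in\cR$ with no child in $\cR$, and put
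$l=\pi_j\in\cR$. Every other $i\in\cR$ is outside the subtree of $j$. Thus
$(j,l\,|\,i)$ is of type (b) and $(i,j\,|\,l)$ is of type (a).

Conversely, let $j,l$ be any suitable pair, and suppose that they are not
adjacent. One of them is not an ancestor of the other. Its parent $i$ is then an
interior node of the path between them, so $i\in\cR$. Up to the order of its
first two entries, $(j,l\,|\,i)$ is of type (a). This is a contradiction, so
$\{j,l\}$ is a link.

If $j$ had another neighbour $i\in\cR$, then $(i,j\,|\,l)$ would be of type (b)
when $i$ is a child of $j$, and of type (c) when $i$ is its parent. Either way it
would be dependent, which is again a contradiction. Hence $j$ has exactly one
neighbour in $\cR$, and deleting it preserves connectedness.
\end{IEEEproof}

The matching lower bound combines a pure delay with the usual argument based on
Fano's inequality, as used in \cite{WGTAB,HJG}.

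\begin{prop}\label{pr:fano}
Let $n\ge4$, $h\ge3$ and $\gamma\le1/4$. A procedure that succeeds with
probability at least $3/4$ on every network in $\cL(n,k,h,\gamma)$ needs
$T\ge k+c\gamma^{-1}\log n$, where $c>0$.
\end{prop}
\begin{IEEEproof}
Let $X_1=w_1$ and $X_j=X_1+w_j$ for $1<j<n$. For an unknown
$i\in\{2,\dots,n-1\}$, let
\[
X_n=\mu z^{-k}X_i+w_n,\qquad\mu^2=\gamma/(1-2\gamma)\le2\gamma .
\]
The links have coherences $1/2$ and $2\gamma$, so the gap is at least $\gamma$.
The first $k$ samples of $X_n$ are independent of the rest of the data, and their
law does not depend on $i$. Each later sample contributes
$\frac12\mu^2E(X_i-X_{i'})^2=\mu^2$ to the Kullback--Leibler divergence between
hypotheses $i$ and $i'$. For uniform $i$, the mutual information between $i$ and
the data is thus at most $2\gamma\max(T-k,0)$. By Fano's inequality it is at
least
\[
\log(n-2)-\tfrac14\log(n-3)-H(1/4),
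\]
where $H$ is the binary entropy. For $n\ge4$ this exceeds a positive constant
times $\log n$.
\end{IEEEproof}

We can now answer the question of the Introduction. Let $T_{\rm tree}$ be the
least $T$ for which some spanning tree procedure succeeds with probability at
least $3/4$ on every network in $\cL(n,k,h,\gamma)$. Define $T_{\rm any}$ in the
same way, allowing all procedures.

\begin{theo}\label{th:main}
Fix $0<\gamma\le1/6$. For all $k\ge2$ and $4\le h\le n$,
\[
T_{\rm tree}=\Theta(kh+\log n),\qquad T_{\rm any}=\Theta(k+\log n),
\]
with constants that depend only on $\gamma$.
\end{theo}
\begin{IEEEproof}
The upper bounds are Theorems \ref{th:mstup} and \ref{th:prune} with
$\delta=1/4$. Proposition \ref{pr:fano} bounds both quantities from below by a
multiple of $k+\log n$. Theorem \ref{th:mstlow} with $\alpha<1/4$ gives
$T_{\rm tree}>kh/8$.
\end{IEEEproof}

\section{Numerical example}\label{sec:example}
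We evaluate the construction of Theorem \ref{th:mstlow} for $k=2$ and
$\ell=500$. The network is a chain with nodes $0,\dots,1001$, and $D=1000$. The
values below are computed in the limit \eqref{eq:limit}, neglecting terms of
size $2^{-500}$. They do not come from a simulation.

The true squared distances from node $500$ to nodes $501$ and $1001$ are $3/4$
and $1$. We have $\theta=2$. On $1000$ consecutive instants, the vectors
$(X_{500},X_{501},X_{1001})$ are independent with covariance
\[
\begin{pmatrix}2&1&1\\1&5/4&1/2\\1&1/2&5/4\end{pmatrix}.
\]
Both pairs therefore look like white signals with squared correlation $2/5$,
although one is a link and the other is $501$ links apart.

Conditioning on an arbitrary node of the path does not help. Node $501$
separates $500$ from $1001$ in the tree, but their squared partial correlation
given its record is $2/7$. The pruning procedure rejects this pair by
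conditioning on node $1000$, the parent of $1001$. That test rests on a single
second-order equation, which all but two of the $1000$ spectral lines cross
without amplification.

\section{Conclusions}\label{sec:concl}
For stationary Gaussian trees of finite order and fixed gap, the worst-case
record length of the best spanning tree procedure is governed by the order
accumulated along a branch. That of the best procedure is governed by the order
of a single node. In both cases the size of the network adds only a logarithmic
term.

The lower bound for spanning trees uses lightly damped poles and large spectral
peaks, and it does not apply to classes that exclude them. It concerns undirected
scores, so it does not cover the directed spanning trees of \cite{QCK}. The
dependence on the gap has been determined only in part. Theorem \ref{th:prune}
and Proposition \ref{pr:fano} give
$T_{\rm any}=\Theta(\gamma^{-1}\log n)$ with absolute constants when
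$\log n\ge k/\gamma$. The best powers of $\gamma$ in the other terms remain open.

\end{document}
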